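# CODA: Safely Closing the Max-Min Gap under Convex Uncertainty and State Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust controller guarantees the max-min return, while an agent that is told the disturbance can guarantee the larger min-max return. BRIDGE proposes to recover this gap from context collected by the robust controller, but its guarantee needs that context to reveal the expert's action. We show that convexity makes this assumption unnecessary. We consider finite episodic MDPs with a fixed unknown model from a convex set. The controller must cover the *states* that experts visit, up to a factor $C$, but need never try their *actions*. We introduce *CODA* (Certified One-Deviation Adaptation), a fixed map from context to policies. With horizon $H$, one batch of robust context recovers a $1/(CH)$ fraction of the gap, up to statistical error. Further batches recover all but $\varepsilon$ of it, using a number of episodes independent of the number of actions and of the dimension of the set. With high probability, no episode has lower expected return than the controller. Whenever the gap is positive, an extension has $\widetilde O(\sqrt T)$ regret against the true optimum without falling below the max-min value. If every policy covers the states, repeatedly solving the max-min problem already closes the gap. We also prove an analogue for linear-quadratic control. Examples show that convexity, coverage and a positive gap are each needed for the regret guarantee.

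## 1 Introduction

Robust reinforcement learning (RL) chooses the policy with the best worst-case return $V^{\rm rob}$ over a set of environments (Iyengar, 2005; Nilim & El Ghaoui, 2005). An agent that knew the environment could instead guarantee $V^+$, the smallest optimal return in the set. When one disturbance affects several states, $V^+$ can exceed $V^{\rm rob}$ even for a convex set (Wiesemann et al., 2013; Grand-Clément et al., 2024). BRIDGE (Anonymous, 2026) aims to recover this difference by letting the robust controller collect context for an adaptive policy.

**The Missing Guarantee.** Theorem 5.1 of BRIDGE gives an improvement provided the context nearly determines the expert's action. Its Appendix G.6 exhibits a robust controller whose context reveals nothing. Exploration would supply the information, but there appears to be no return to spend on it, since no policy exceeds $V^{\rm rob}$ in every environment. We therefore ask: *can an agent remove the conservatism of robust control without ever giving up the robust guarantee?*

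**Convexity Makes Robust Context Sufficient.** The answer is yes if the uncertainty set is convex and the controller visits the relevant states. Suppose that no single deviation from the controller can be certified as an improvement. The minimax theorem then produces a *single* model in the set whose optimal return is no larger than the controller's observed return. The controller must therefore already be earning $V^+$. Any shortfall from $V^+$ thus comes with a certifiable improvement, even if the improving actions have never been tried.

**CODA: From One Improvement to the Whole Gap.** We turn this argument into ***C**ertified **O**ne-**D**eviation **A**daptation*. One batch of context gives a gain proportional to the gap, up to statistical error (Theorem 4.1). Repetition reaches $V^+-\varepsilon$ (Theorem 4.2). Neither sample size depends on the number of actions or on the dimension $d$ of the disturbance. In comparison, BRIDGE's worst-case error carries an exponent $1/(d+1)$.

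**Learning the True Optimum Safely.** The first certified gain can then pay for ordinary exploration. If the gap is positive, the resulting rule matches the leading regret term of unconstrained RL. With high probability, each of its episodes has expected return at least $V^{\rm rob}$ (Theorem 4.3). Apart from ties between optimal policies, we also identify exactly the environments in which such a rule can improve on the robust value.

**Beyond Small State Spaces.** If every policy covers the states, re-solving the max-min problem on shrinking confidence sets approaches $V^+$ geometrically. The sample size then depends on $d$ in place of the numbers of states and actions (Theorem 5.1). For linear systems in a convex parameter set, closed-loop estimates give a similar guarantee without probing noise (Theorem 5.2).

## 2 Preliminaries

**Markov Decision Process (MDP).** There are $S$ states, at most $A$ actions per state, a horizon $H$, a fixed initial state $s_1$, and a finite set of rewards in $[0,1]$. A *model* $\psi$ is a collection of kernels $\psi_h(r,s'\mid s,a)$. The known *uncertainty set* $\mathcal U$ is a compact set of models, and convexity refers to these kernels. We do not assume rectangularity. The true model $\psi^\star\in\mathcal U$ is unknown and stays fixed.

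Policies may randomize and may use the history of the current episode, so a mixture of policies is a policy. We write $J(\pi,\psi)$ for the expected return and $J^*(\psi)$ for its maximum over $\pi$. Define

$$V^{\rm rob}=\max_\pi\min_{\psi\in\mathcal U}J(\pi,\psi),\qquad V^+=V^+(\mathcal U)=\min_{\psi\in\mathcal U}J^*(\psi).$$

**Safe Deployment.** We are given a controller $b$, and we set

$$v=\min_{\psi\in\mathcal U}J(b,\psi),\qquad \Delta=V^+-v,\qquad J_b=J(b,\psi^\star).$$

The controller is arbitrary. If it is max-min optimal, then $v=V^{\rm rob}$ and $\Delta$ is the quantity that BRIDGE calls $\Delta_{expert}$.

A *rule* chooses the policy $\pi_t$ for episode $t$ from the earlier episodes. It is *$\delta$-safe* if, for every $\psi^\star\in\mathcal U$, with probability at least $1-\delta$ we have $J(\pi_t,\psi^\star)\ge v$ for all $t$. A *look-alike* of $\psi^\star$ is a model in $\mathcal U$ under which $b$ has the same trajectory law as under $\psi^\star$.

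**State Coverage.** Write $z=(h,s)$ and $z_1=(1,s_1)$. Let $\nu^{\pi,\psi}(h,s)=\Pr^{\pi,\psi}(s_h=s)/H$, and abbreviate $\nu=\nu^{b,\psi^\star}$. The controller has *coverage $C$ at $\psi^\star$* if every $\psi\in\mathcal U$ has an optimal policy $\pi_\psi$ with

$$\nu^{\pi_\psi,\psi}(z)\le C\,\nu(z)\quad\text{for all }z.\tag{1}$$

Necessarily $C\ge1$. A finite $C$ exists whenever noise takes $b$ to every reachable pair $(h,s)$. The condition does not involve actions, and $b$ may be deterministic.

Throughout, $[y]_+=\max\{y,0\}$, and $\widetilde O$ hides logarithms of the displayed parameters and of $1/\delta$.

## 3 From Robust Context to Certified Improvement

**Central Design Question.** An action is usually evaluated by trying it, but here the trial must be justified beforehand. The return is a polynomial of degree up to $H$ in the model, so the minimax theorem does not apply to it. Suppose, however, that a policy departs from measured behavior only once. The context accounts for everything before and after that step, and the unknown model enters affinely through a single transition.

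**Libraries and Deviations.** A *library* $\sigma$ assigns to each $z=(h,s)$ a policy $\sigma_z$ for steps $h,\dots,H$ starting at $s$. Its value in the true model is $u_\sigma(z)$. The *probe* $\pi[\sigma]$ draws $h$ uniformly, follows $b$ for $h-1$ steps, and then runs $\sigma_{(h,s_h)}$.

A *deviation* is an array $x(z,a)\ge0$ with $\sum_a x(z,a)\le1$. It defines a new library $x\circ\sigma$. At $z$, this library plays $a$ with probability $x(z,a)$ and then runs $\sigma$ from the next state. With the remaining probability it runs $\sigma_z$.

**The Certificate Game.** A *value table* is a function with $0\le V(h,s)\le H-h+1$ and $V(H+1,\cdot)=0$. Its residual in model $\psi$ is

$$D^V_\psi(z,a)=\mathbb E_{(r,s')\sim\psi_h(\cdot\mid s,a)}\big[r+V(h+1,s')\big]-V(z)\in[-H,H].$$

For a distribution $w$ on pairs $z$, define

$$g(V,w,\mathcal U)=\max_x\ \min_{\psi\in\mathcal U}\ \sum_{z,a}w(z)\,x(z,a)\,D^V_\psi(z,a).\tag{2}$$

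When $\mathcal U$ is given by linear inequalities, this is a linear program of polynomial size.

**Building the Library from Context.** At $z$, the initial library selects a stored episode that passed through $z$ and continues $b$ from that episode's history. For a Markov controller, this is simply $b$. Lower confidence bounds on the observed returns supply $V$. CODA solves (2) and deploys the resulting probe only if the game value exceeds the statistical error. It then measures the new library and keeps the better certified continuation at each $z$. Appendix A gives the procedures.

## 4 Performance Guarantees for Safe Adaptation

We begin with BRIDGE's protocol, in which all context comes from the controller. All proofs are in Appendix B.

**Theorem 4.1 (Gain from robust context).** *Let $\mathcal U$ be convex and let $b$ have coverage $C$ at $\psi^\star$. Given $N$ episodes of $b$, Algorithm 1 returns a policy $\widehat\pi$ such that, with probability at least $1-\delta$,*

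$$\underbrace{J(\widehat\pi,\psi^\star)-J_b}_{\text{gain}}\ \ge\ \Bigg[\underbrace{\frac{V^+-J_b}{CH}}_{\text{share of the gap}}-\underbrace{6\sqrt{\frac{H^3S\log(6HS/\delta)}{N}}}_{\text{context error}}\Bigg]_+ .\tag{3}$$

**When the Context Pays Off.** The map $y\mapsto y+(V^+-y)/(CH)$ is nondecreasing. Hence, if coverage holds at every model, the worst-case expected return after context is at least $v+\Delta/(CH)$, less the context error and $\delta H$. Every positive gap therefore yields a strict improvement. BRIDGE's counterexample is consistent with this, because its disturbances form two disjoint intervals.

**Theorem 4.2 (Closing the gap).** *Let $\mathcal U$ be convex, let $b$ have coverage $C$ at $\psi^\star$, and let $0<\varepsilon\le H$. Algorithm 2 with $\eta=\varepsilon/(13CH)$ uses*

$$\widetilde O\big(C^3H^7S/\varepsilon^3\big)$$

*episodes and solves (2) $O(CH^2/\varepsilon)$ times. With probability at least $1-\delta$, every policy it deploys has return at least $J_b$, and its output has return at least $\max\{J_b,\ V^+-\varepsilon\}$.*

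Only the initial controller needs coverage. The guarantee of never falling below $J_b$ holds even if convexity or coverage fails.

**Theorem 4.3 (Safe learning at the robust value).** *There is a $\delta$-safe rule, depending only on $\mathcal U$, $b$ and $\delta$, with the following properties.*

1. *Suppose $\mathcal U$ is convex, $b$ has finite coverage $C$ at $\psi^\star$, and every look-alike $\psi$ has $J^*(\psi)>v$. With probability at least $1-\delta$, there is a finite $B$ such that for all $T$,*
$$\sum_{t=1}^T\big(J^*(\psi^\star)-J(\pi_t,\psi^\star)\big)\le\widetilde O\big(\sqrt{H^3SAT}+H^5S^2A\big)+B.$$
2. *If $\Delta>0$, the look-alike condition holds automatically. In that case $B$ is bounded by a polynomial in $S,A,H,C,1/\Delta$ and $\log(1/\delta)$.*

*Conversely, suppose some look-alike $\psi_0$ has $J^*(\psi_0)=v$, and $b$ is its unique optimal policy up to unreached histories. Then, in $\psi^\star$, every $\delta$-safe rule has return exactly $v$ in all episodes with probability at least $1-\delta$.*

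**Scale of the Cost of Safety.** The leading term is the minimax rate for tabular RL without constraints. When $b$ is max-min optimal, $v$ is the highest threshold that any policy can be known to meet in advance. Under the conditions of part 1, meeting this threshold throughout learning adds only the term $B$, which does not grow with $T$.

## 5 Robust Control without Exploration in Large Systems

**Repeated Max-Min Planning.** The certificate game can also serve purely as a tool of analysis. If it finds an improvement for every plausible model, the max-min policy for those models does at least as well in the worst case.

**Theorem 5.1 (Pessimism closes the gap).** *Let $\mathcal U$ be convex, and suppose $\nu^{\pi,\psi}\le C\nu^{\pi',\psi'}$ for all policies $\pi,\pi'$ and all $\psi,\psi'\in\mathcal U$. Let $\mathcal U=\mathcal U_0\supseteq\mathcal U_1\supseteq\cdots$ be compact sets containing $\psi^\star$, and let $\pi_k$ be max-min optimal for $\mathcal U_k$. Suppose that the trajectory law of $\pi_k$ under each model in $\mathcal U_{k+1}$ is within total variation $\tau$ of its true law. Then*

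$$J(\pi_k,\psi^\star)\ge\max\Big\{V^{\rm rob},\ V^+-\big(1-\tfrac1{CH}\big)^k(V^+-V^{\rm rob})-5C^2H^2\tau\Big\}.$$

*If $\mathcal U$ has affine dimension $d\ge1$, such sets can be built from episodes of the policies $\pi_k$ alone. With probability at least $1-\delta$, return $V^+-\varepsilon$ is reached after $\widetilde O(C^5H^5d/\varepsilon^2)$ episodes, independently of $S$ and $A$.*

**Continuous Control.** Physical parameters need not enter transition kernels affinely. For linear systems, convexity in the system matrices is enough.

Consider $s_{t+1}=\mathsf As_t+\mathsf Ba_t+w_t$, with independent standard Gaussian noise $w_t$. The cost is $s_t^\top Qs_t+a_t^\top Ra_t$, where $Q,R\succeq I$. Let $c(\mathsf K,\theta)$ be the average cost of the feedback $a_t=\mathsf Ks_t$ in the system $\theta=(\mathsf A,\mathsf B)$, and let $c^*(\theta)$ be the optimal cost. Without probing noise, data collected under $\mathsf K$ reveal only the closed-loop matrix $\mathsf A+\mathsf B\mathsf K$.

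**Theorem 5.2 (Linear-quadratic control).** *Let $\Theta$ be a compact convex set of stabilizable systems containing $\theta^\star$. Let $\mathsf K_0$ stabilize $\theta^\star$ with cost at most $\bar c$. Suppose that each round supplies an estimate of the current closed-loop matrix with Frobenius error at most $\eta$.*

*There are constants $\rho\in(0,1)$ and $\eta_0,\kappa_0>0$, depending only on $(\Theta,Q,R,\bar c)$, such that the following holds for $\eta\le\eta_0$. An update using no other data produces gains that stabilize $\theta^\star$, have nonincreasing true cost, and satisfy*

$$c(\mathsf K_k,\theta^\star)\le\sup_{\theta\in\Theta}c^*(\theta)+\rho^k\bar c+\kappa_0\eta .$$

## 6 Examples and the Role of Each Assumption

**Convex Disturbance Families.** Convex sets include linear mixtures of known kernels and norm budgets shared across states. They also include action overrides of the kind used in Dark Room, where an unknown distribution replaces the chosen action with bounded probability.

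The next result shows that the hypotheses can hold with a constant gap, and it tests each of them.

**Proposition 6.1.**

1. ***Dependence on $S$.*** *For every $m$, there is a convex instance with $O(m)$ states, $C=H=3$, a deterministic max-min controller and $\Delta=1/12$. Every rule needs at least $m/8$ episodes to raise its worst-case expected return to $v+\Delta/2$.*
2. ***Dependence on $C$.*** *For every $C\ge3$, there is a convex instance with $H=3$ and a controller of coverage $C$, which is not max-min optimal. No policy computed from that controller's context has worst-case expected gain above $36\Delta/(CH)$.*
3. ***Necessity.*** *Drop any one of convexity, finite coverage and $\Delta>0$. There is an instance with a max-min controller that satisfies the other two and has $J^*(\psi^\star)=1>v$. In it, every $\delta$-safe rule has return $v$ forever with probability at least $1-2\delta$.*

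## 7 Related Work

Wiesemann et al. (2013) show that non-rectangular robust MDPs are computationally hard. Grand-Clément et al. (2024) give a one-parameter set with a duality gap, and our example uses a similar concave dependence on the parameter. For average rewards, Wang & Si (2026) show that policies with uniformly sublinear regret are robustly optimal. That criterion permits losses during learning, whereas we constrain every episode.

Learning with zero violation typically starts from a known strictly feasible policy (Liu et al., 2021; Bura et al., 2022), and Zuo & Stradi (2026) show how to learn a larger margin safely. Conservative exploration gives up a fraction of the baseline's return (Garcelon et al., 2020). At the max-min threshold, no policy with a margin is known in advance. Our contribution is to produce one, after which we use the standard mixing argument. Saligrama (2026) studies a related obstruction, in which safety limits the information available before a controller commits.

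Safe policy improvement guarantees no degradation by optimizing against plausible models (Petrik et al., 2016; Bhardwaj et al., 2023). We add a lower bound on the improvement that needs no action coverage. Deviating at a random time and comparing state occupancies are ideas from Kakade & Langford (2002) and Ross & Bagnell (2014), who evaluate deviations by trying them. In adaptive control, closed-loop identification need not yield the optimal gain (Polderman, 1986), and probing noise is a common remedy (Dean et al., 2018). Theorem 5.2 gives a benchmark that remains attainable without it. Its proof uses the minimum-norm direction of multiobjective descent (Désidéri, 2012).

## 8 Discussion and Limitations

Under convex uncertainty and state coverage, a controller that earns less than $V^+$ collects the evidence needed to improve on itself. Our guarantees concern explicit maps from context to policies. We do not prove that a transformer trained on expert actions learns such a map. Safety refers to the expected return of each episode, including the policy's own randomization, and the disturbance must stay fixed. We do not claim that the powers of $H$ or $\varepsilon$ are optimal. Theorem 4.3 leaves open the case in which the obstructing look-alikes have several optimal policies.

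## A Pseudocode

**Batch statistics.** A batch consists of $N$ episodes of $b$ or of one probe. For a probe, $h_j$ is the switching time of episode $j$. For $b$, it is drawn uniformly and independently. Record $z_j=(h_j,s_{h_j})$ and the return $Y_j$ from step $h_j$ onward. Let $n(z)$ count the records at $z$, let $\widehat Y(z)$ be their mean return, and set $\widehat\nu=n/N$. For a confidence parameter $L$, define

$$\mathrm{LCB}(z)=\Big[\widehat Y(z)-H\sqrt{L/(2n(z))}\Big]_+,$$

with $\mathrm{LCB}(z)=0$ when $n(z)=0$.

**Initialization.** From a batch of $b$, set $V^0=\mathrm{LCB}$ and let $\widehat J$ be the mean total return. The continuation $\sigma^0_z$ selects uniformly an episode with $z_j=z$. It then runs $b$ as if that episode's history up to $z$ had just occurred. If $n(z)=0$, the continuation is arbitrary.

**Algorithm 1: One round of CODA.** Set $L=\log(6HS/\delta)$ and $\eta=\sqrt{H^3SL/N}$.

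1. Initialize from $N$ episodes of $b$.
2. Compute $g=g(V^0,\widehat\nu,\mathcal U)$ and a maximizer $x$.
3. Return $\pi[x\circ\sigma^0]$ if $g>5\eta$, and $b$ otherwise.

**Algorithm 2: Repeated CODA.** Given $\eta$, set $K=\lceil H/(5\eta)\rceil$, $L=\log(6HS(K+1)/\delta)$ and $N=\lceil H^3SL/\eta^2\rceil$.

1. Initialize $(\sigma,V)=(\sigma^0,V^0)$ from $N$ episodes of $b$. Keep this batch's $\widehat\nu$ and $\widehat J$.
2. Repeat at most $K$ times:
   - Compute $g=g(V,\widehat\nu,\mathcal U)$ and a maximizer $x$. Leave the loop if $g\le10\eta$.
   - Set $\sigma'=x\circ\sigma$, and collect a batch of $\pi[\sigma']$.
   - Wherever its $\mathrm{LCB}(z)$ exceeds $V(z)$, replace $(\sigma_z,V(z))$ by $(\sigma'_z,\mathrm{LCB}(z))$. Each $\sigma'_z$ keeps its references to the old library.
3. Return $\sigma_{z_1}$ if $V(z_1)\ge\widehat J+\eta$, and $b$ otherwise.

## B Proofs of the Guarantees

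### B.1 The Value of the Certificate Game

**Lemma B.1 (A gap forces a certificate).** *Assume (1). For every nonempty compact convex $\mathcal U'\subseteq\mathcal U$, every value table $V$ and every distribution $w$,*

$$g(V,w,\mathcal U')\ge\frac{V^+(\mathcal U')-V(z_1)}{CH}-H\,\mathrm{TV}(w,\nu).$$

*Proof.* The payoff in (2) is affine in each argument, and both domains are compact and convex. By the minimax theorem, there is $\widetilde\psi\in\mathcal U'$ such that the game value $g$ satisfies

$$g=\mathbb E_w f,\qquad f(z)=\Big[\max_aD^V_{\widetilde\psi}(z,a)\Big]_+\in[0,H].$$

Run the optimal policy $\pi_{\widetilde\psi}$ in the model $\widetilde\psi$. Telescoping $V$ along its trajectory and applying (1) gives

$$J^*(\widetilde\psi)-V(z_1)=\sum_{h=1}^H\mathbb E\,D^V_{\widetilde\psi}\big((h,s_h),a_h\big)\le CH\,\mathbb E_\nu f\le CH\big(g+H\,\mathrm{TV}(w,\nu)\big).$$

Since $\widetilde\psi\in\mathcal U'$, the left side is at least $V^+(\mathcal U')-V(z_1)$. □

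Define $W(h,s)=\mathbb E^{b,\psi^\star}[\sum_{i\ge h}r_i\mid s_h=s]$, with $W(z)=0$ when $\nu(z)=0$. Thus $W(z_1)=J_b$.

**Lemma B.2 (Certificates are valid).** *Every library satisfies*

$$J(\pi[\sigma],\psi^\star)-J_b=\mathbb E_\nu[u_\sigma-W].\tag{4}$$

*Suppose $V\le u_\sigma$, the compact set $\mathcal U'$ contains $\psi^\star$, and $x$ attains $g=g(V,w,\mathcal U')$. Then*

$$\mathbb E_\nu[u_{x\circ\sigma}-V]\ge g-2H\,\mathrm{TV}(w,\nu).\tag{5}$$

*Proof.* Given its switching time $h$, the probe has the same law as $b$ up to $s_h$. The expected remaining returns are $\mathbb E\,u_\sigma(h,s_h)$ for the probe and $\mathbb E\,W(h,s_h)$ for $b$. Averaging over $h$ proves (4).

Since $V\le u_\sigma$, we have

$$u_{x\circ\sigma}(z)-V(z)\ge\sum_a x(z,a)D^V_{\psi^\star}(z,a).$$

The right side lies in $[-H,H]$ and has $w$-average at least $g$. Changing the measure to $\nu$ proves (5). □

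### B.2 Estimation from Context

**Lemma B.3.** *Let $L\ge1$ and $N\ge H^3SL/\eta^2$. For one batch, let $u=W$ if it follows $b$, and $u=u_{\sigma'}$ if it follows $\pi[\sigma']$. Conditionally on earlier batches, with probability at least $1-6HSe^{-L}$,*

$$H\,\mathrm{TV}(\widehat\nu,\nu)\le\eta,\qquad \mathrm{LCB}\le u,\qquad \mathbb E_\nu[u-\mathrm{LCB}]\le3\eta.$$

*For a batch of $b$, the same event also gives $V^0\le u_{\sigma^0}$ and $|\widehat J-J_b|\le\eta$.*

*Proof.* The records are independent, with $z_j\sim\nu$ and $\mathbb E[Y_j\mid z_j]=u(z_j)$. Apply Hoeffding's inequality to each of the $2^{HS}$ sets of pairs $z$. The first inequality then fails with probability at most $2^{HS}e^{-2HSL}\le e^{-L}$.

Next condition on the $z_j$. Except with probability $2HSe^{-L}$, every visited $z$ satisfies $|\widehat Y(z)-u(z)|\le H\sqrt{L/(2n(z))}$. On this event $0\le u-\mathrm{LCB}\le H$, and Cauchy–Schwarz gives

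$$\mathbb E_{\widehat\nu}[u-\mathrm{LCB}]\le\frac{H\sqrt{2L}}{N}\sum_z\sqrt{n(z)}\le\sqrt2\,\eta.$$

Changing the measure to $\nu$ adds at most $\eta$.

For a batch of $b$, condition instead on the times $h_j$ and the full histories up to those times. The $Y_j$ remain independent. Their conditional means at $z$ average to exactly $u_{\sigma^0}(z)$. One-sided Hoeffding bounds therefore give $V^0\le u_{\sigma^0}$, except with probability $HSe^{-L}$.

Finally, the bound on $\widehat J$ fails with probability at most $2e^{-L}$. The failure probabilities sum to at most $6HSe^{-L}$. □

### B.3 From One Improvement to the Whole Gap

*Proof of Theorem 4.1.* Work on the event of Lemma B.3. Equations (4) and (5) give

$$J(\pi[x\circ\sigma^0],\psi^\star)-J_b=\mathbb E_\nu[u_{x\circ\sigma^0}-V^0]-\mathbb E_\nu[W-V^0]\ge g-5\eta.\tag{6}$$

The returned policy therefore gains at least $[g-5\eta]_+$. Since $V^0(z_1)\le W(z_1)=J_b$, Lemma B.1 gives

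$$g\ge\frac{V^+-J_b}{CH}-\eta.\tag{7}$$

Combining these bounds proves (3). □

Both inequalities hold deterministically on the event of Lemma B.3. Thus (6) remains valid when $\mathcal U$ is replaced by a data-dependent compact subset $\mathcal U'$ containing $\psi^\star$. If $\mathcal U'$ is convex, then (7) holds with $V^+(\mathcal U')$.

*Proof of Theorem 4.2.* With probability at least $1-\delta$, Lemma B.3 holds for all of the at most $K+1$ batches. By induction, the algorithm maintains $V^0\le V\le u_\sigma$.

Consider an iteration with $g>10\eta$. By (5),

$$\mathbb E_\nu u_{\sigma'}>\mathbb E_\nu V+8\eta\ge\mathbb E_\nu W+5\eta.$$

Equation (4) shows that the deployed probe has return above $J_b$. The updated table satisfies

$$\mathbb E_\nu V^{\rm new}\ge\mathbb E_\nu u_{\sigma'}-3\eta>\mathbb E_\nu V+5\eta.$$

Since $0\le V\le H$, this cannot happen $K$ times. The loop therefore ends with $g\le10\eta$, and Lemma B.1 gives

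$$V(z_1)\ge V^+-11CH\eta.$$

If $\sigma_{z_1}$ is returned, its value is at least $V(z_1)\ge\widehat J+\eta\ge J_b$. If $b$ is returned, its value is $J_b\ge\widehat J-\eta>V(z_1)-2\eta$. In both cases the output has value at least $\max\{J_b,V^+-13CH\eta\}$.

The algorithm uses at most $(K+1)N$ episodes. Substituting $\eta=\varepsilon/(13CH)$ gives the stated bounds. □

### B.4 Safe Learning and Its Obstruction

We use the ORLC algorithm of Dann et al. (2019), with the time step included in the state. Before its $j$th episode, it proposes a policy $\pi'_j$ and an interval $I_j$. With probability at least $1-\delta/3$, their guarantees give all of the following:

- For every $j$, $J(\pi'_j,\psi^\star)\in I_j$ and $J^*(\psi^\star)-J(\pi'_j,\psi^\star)\le|I_j|$.
- For every $\varepsilon>0$, at most $m(\varepsilon)=\widetilde O(H^3SA/\varepsilon^2+H^5S^2A/\varepsilon)$ intervals are longer than $\varepsilon$.
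- For every $T$, its regret over $T$ episodes is $\widetilde O(\sqrt{H^3SAT}+H^5S^2A)$.

*Proof of Theorem 4.3, parts 1 and 2.* The rule has two phases.

**Phase I: creating a margin.** At stage $i=1,2,\dots$, put $\eta_i=H2^{-i}$ and $\delta_i=\delta2^{-i}/6$. Collect a fresh batch of $b$ with $L=\log(6HS/\delta_i)$ and $N=\lceil H^3SL/\eta_i^2\rceil$.

From this batch, form Hoeffding intervals for the kernel entries at all visited triples $(h,s,a)$, with joint confidence $1-\delta_i$. Let $\mathcal U_i$ consist of the models in $\mathcal U$ that lie in these intervals. It is convex whenever $\mathcal U$ is. Skip the stage if $\mathcal U_i$ is empty.

Apply Algorithm 1 to this batch with $\mathcal U_i$ and $\eta_i$. Call the game value $g_i$ and the output $\widehat\pi$, and set

$$\ell_i=\widehat J-\eta_i+[g_i-5\eta_i]_+.$$

End the phase if $\ell_i\ge v+\eta_i$.

**Phase II: spending the margin.** Put $\lambda=\eta_i/H$ and start ORLC. If $\min I_j\ge v$, deploy $\pi'_j$. Otherwise deploy the mixture $\lambda\pi'_j+(1-\lambda)\widehat\pi$ repeatedly until $\pi'_j$ is drawn. ORLC receives only the episodes in which its own proposal was run.

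**Safety.** With probability at least $1-\delta/3$, every stage satisfies Lemma B.3 and has $\psi^\star\in\mathcal U_i$. Work on this event and on ORLC's event. Phase I deploys only $b$. Proposals deployed directly are safe by their intervals. By (6), $J(\widehat\pi,\psi^\star)\ge\ell_i$, so each mixture has return at least $\ell_i-\lambda H\ge v$. This argument uses neither convexity nor coverage.

**Phase I ends.** Now assume the hypotheses of part 1. By (7) and $J_b\ge v$,

$$\ell_i\ge J_b+\frac{V^+(\mathcal U_i)-J_b}{CH}-8\eta_i\ge v+\frac{V^+(\mathcal U_i)-v}{CH}-8\eta_i.$$

The phase therefore ends as soon as

$$9CH\eta_i\le V^+(\mathcal U_i)-v.\tag{8}$$

Suppose it continued forever. The batch sizes grow geometrically, so almost surely the interval widths tend to zero at every triple that $b$ visits with positive probability. Every accumulation point of a sequence $\psi_i\in\mathcal U_i$ then agrees with $\psi^\star$ at these triples, and is thus a look-alike. By compactness and continuity of $J^*$, we get $\liminf_iV^+(\mathcal U_i)>v$. Hence (8) eventually holds, a contradiction.

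**Regret.** Put $\Gamma=J^*(\psi^\star)-v>0$. If $|I_j|\le\Gamma/2$, then $\min I_j\ge J^*(\psi^\star)-2|I_j|\ge v$. So at most $m(\Gamma/2)$ proposals need mixing. By a Chernoff bound, with probability at least $1-\delta/3$ they occupy at most

$$\big\lceil\big(2m(\Gamma/2)+8\log(3/\delta)\big)/\lambda\big\rceil$$

episodes. Let $B$ be $H$ times the sum of this number and the length of Phase I. All other regret is part of ORLC's regret. This proves part 1.

If $\Delta>0$, then $\Gamma\ge\Delta$ and $V^+(\mathcal U_i)-v\ge\Delta$. By (8), the last stage has $\eta_i\ge\Delta/(18CH)$. Phase I then lasts $\widetilde O(C^2H^5S/\Delta^2)$ episodes, and $1/\lambda\le18CH^2/\Delta$. This proves part 2. □

Say that a policy *departs* if it differs from $b$ at some history that $b$ reaches with positive probability in $\psi^\star$.

**Lemma B.4.** *Let $\psi_1,\dots,\psi_k$ be look-alikes. Suppose every departing policy has return below $v$ in at least one of them. Then, in $\psi^\star$, a $\delta$-safe rule ever departs with probability at most $k\delta$.*

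*Proof.* Until its first departure, the rule's observations have the same law in all look-alikes. Hence the first departing policy, together with the event that it exists, has the same law in all of them. By safety in $\psi_i$, the probability that this policy exists and has return below $v$ in $\psi_i$ is at most $\delta$. Sum over $i$. □

*Proof of the converse in Theorem 4.3.* Every departing policy is suboptimal in $\psi_0$, so its return there is below $v$. Apply Lemma B.4 with $k=1$. A policy that does not depart has return $J_b=J(b,\psi_0)=v$. □

### B.5 Repeated Max-Min Planning

*Proof of Theorem 5.1.* Let $v_k$ be the max-min value of $\mathcal U_k$. The sets are nested and contain $\psi^\star$, so $J(\pi_k,\psi^\star)\ge v_k\ge V^{\rm rob}$.

Fix $k$, and take $b=\pi_k$ in the definitions of $\nu$, $W$ and $J_b$. Let $\sigma_z$ draw a history from the true conditional law of $b$ given $z$, and then continue $b$. Pairs with $\nu(z)=0$ are unreachable under every policy and model, so they can be ignored. Let $x$ attain $g=g(W,\nu,\mathcal U)$. Lemma B.1 gives $g\ge(V^+-J_b)/(CH)$.

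We evaluate $\pi'=\pi[x\circ\sigma]$ in an arbitrary $\psi\in\mathcal U_{k+1}$. Let $W_\psi(z)$ be the value of $\sigma_z$ in $\psi$. If two joint laws are within total variation $\tau$, their conditional laws are within $2\tau$ on average under either marginal. Therefore, for each $h$,

$$\mathbb E^{b,\psi^\star}\big|W_\psi(h,s_h)-W(h,s_h)\big|\le2H\tau.$$

Condition on the switching time $h$. The policy $\pi'$ calls $\sigma$ at most once, at step $h$ or $h+1$. At each of these steps, its state law in $\psi$ is at most $C$ times that of $b$ in $\psi^\star$. Replacing $W_\psi$ by $W$ thus changes its return by at most $4CH\tau$.

After this replacement, the return is

$$\mathbb E^{b,\psi}\Big[\sum_{i<h}r_i+W(z)+\sum_ax(z,a)D^W_\psi(z,a)\Big],\qquad z=(h,s_h).$$

The integrand lies in $[0,H]$. Taking its expectation under $\psi^\star$ instead costs at most $H\tau$. Averaging over $h$ gives

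$$J(\pi',\psi)\ge J_b+g-5CH\tau.$$

This holds for every $\psi\in\mathcal U_{k+1}$, and $J_b\ge v_k$. Consequently,

$$V^+-v_{k+1}\le\big(1-\tfrac1{CH}\big)(V^+-v_k)+5CH\tau.$$

Iterating proves the first claim.

To build the sets, we use Scheffé tests (Devroye & Lugosi, 2001). Measure the distance between two models by the largest total variation between their kernels. The set $\mathcal U$ has diameter at most one, so it has a $1/(HN)$-net of size at most $(3HN)^d$. Passing to a nearest net point changes any trajectory law by at most $1/N$.

For each ordered pair of net points, consider the set of trajectories of $\pi_k$ that are more likely under the first. Collect $N$ episodes of $\pi_k$. Retain the models of $\mathcal U_k$ that match all these empirical frequencies to within

$$\beta=\sqrt{\log\big(2K(3HN)^{2d}/\delta\big)/(2N)}.$$

With probability at least $1-\delta$, the true model survives $K$ rounds. Compare any retained model with $\psi^\star$ through their net points, using the event for that pair. This shows that $\tau=2\beta+4/N$ is valid. Taking $K=\lceil CH\log(2H/\varepsilon)\rceil$ and $N=\widetilde O(C^4H^4d/\varepsilon^2)$ proves the second claim. □

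### B.6 Linear-Quadratic Control

*Proof of Theorem 5.2.* Matrix norms and inner products are Frobenius. For a stable matrix $M$, define $\Sigma$, $P$ and $F$ by

$$\Sigma=I+M\Sigma M^\top,\qquad P=Q+\mathsf K^\top R\mathsf K+M^\top PM,\qquad F(\mathsf K,M,\mathsf B)=(R\mathsf K+\mathsf B^\top PM)\Sigma.$$

The function $F$ is affine in $\mathsf B$. When $M=\mathsf A+\mathsf B\mathsf K$, the gradient formula and gradient domination inequality of Fazel et al. (2018) give

$$c=\operatorname{tr}P,\qquad\nabla_{\mathsf K}c=2F,\qquad c(\mathsf K,\theta)-c^*(\theta)\le4\,c(\mathsf K,\theta)\,\|F\|^2.\tag{9}$$

The last bound uses $\Sigma,R\succeq I$ and the fact that the optimal state covariance has trace at most $c^*(\theta)$.

**Uniform constants.** The stabilizing pairs $(\mathsf K,\theta)$ with $\theta\in\Theta$ and cost at most $\bar c$ form a compact set. Indeed, $\|\mathsf K\|^2\le\bar c$ and $\Sigma\preceq\bar cI$. Hence $M\Sigma M^\top\preceq(1-1/\bar c)\Sigma$, which bounds the spectral radius of $M$ away from one.

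All the functions above are smooth near this set. We can therefore choose $\eta_0,\kappa,\Lambda,r_0>0$, with $\kappa\eta_0\le1$, so that the following hold uniformly over it:

- Matrices within $2\eta_0$ of $M$ are stable. On that ball, $\operatorname{tr}P$ and $F$ are $\kappa/2$-Lipschitz in $M$, for every $\mathsf B$ occurring in $\Theta$.
- Gains within $r_0$ of $\mathsf K$ are stabilizing, and the Hessian of the cost there has operator norm at most $\Lambda$.

**The update.** Given the estimate $\widehat M$, let

$$\widehat\Theta=\{\theta\in\Theta:\|\mathsf A+\mathsf B\mathsf K-\widehat M\|\le\eta\}.$$

This set is compact and convex, and it contains $\theta^\star$. Let $G$ be the minimum-norm point of its convex image under $\theta\mapsto F(\mathsf K,\widehat M,\mathsf B)$, and let $\widetilde\theta$ attain it.

If $\|G\|\ge4\kappa\eta$, replace $\mathsf K$ by $\mathsf K-\alpha G$. Otherwise keep $\mathsf K$. Since $G$ is uniformly bounded, we can fix $\alpha\le\min\{1,1/\Lambda\}$ so that $\alpha\|G\|\le r_0$ always holds.

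**Descent.** Write $c_k=c(\mathsf K_k,\theta^\star)$ and assume inductively that $c_k\le\bar c$. By the minimum-norm property, $\langle G,F(\mathsf K,\widehat M,\mathsf B^\star)\rangle\ge\|G\|^2$. When an update occurs, it follows that

$$\langle G,\nabla_{\mathsf K}c(\mathsf K,\theta^\star)\rangle\ge2\big(\|G\|^2-\kappa\eta\|G\|\big)\ge\tfrac32\|G\|^2.$$

Taylor's theorem then gives $c_{k+1}\le c_k-\alpha\|G\|^2$. Whether or not an update occurs, the next gain is stabilizing, $c_{k+1}\le c_k$, and

$$c_{k+1}\le c_k-\alpha\big(\|G\|^2-16\kappa\eta\big).$$

**The gap.** Put $c^+=\sup_\Theta c^*$. The costs of $\mathsf K$ in $\widetilde\theta$ and $\theta^\star$ differ by at most $\kappa\eta$. Applying (9) to $\widetilde\theta$ and using $\kappa\eta\le1\le\bar c$ gives

$$c_k-c^+\le8\bar c\,(\|G\|+\kappa\eta)^2+\kappa\eta\le16\bar c\,\|G\|^2+17\bar c\,\kappa\eta.$$

The last two displays imply

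$$c_{k+1}-c^+\le\Big(1-\frac{\alpha}{16\bar c}\Big)(c_k-c^+)+18\alpha\kappa\eta.$$

The theorem follows with $\rho=1-\alpha/(16\bar c)$ and $\kappa_0=288\bar c\kappa$. □

### B.7 The Examples

*Proof of Proposition 6.1.* For $\theta\in[0,1]$, put $\theta_1=\theta$ and $\theta_2=1-\theta$. Consider the following two-step *gamble*.

- In the first step, action $i\in\{1,2\}$ leads to state $X_i$ with probability $\theta_i$, and to $X_0$ otherwise. Action $0$ leads to a uniformly random state among $X_0,X_1,X_2$.
- In the second step, $X_0$ pays $1$. At $X_i$ with $i\in\{1,2\}$, action *claim* pays a Bernoulli reward of mean $1-\theta_i$, and action *pass* pays $0$.

The kernels are affine in $\theta$, so the family is convex. With *claim*, action $i\in\{1,2\}$ returns $1-\theta_i^2$ and action $0$ returns $2/3$. Hence $V^+=3/4$. When $\theta$ is uniform on $\{0,1\}$, actions $1$ and $2$ each average at most $1/2$. Thus $V^{\rm rob}=2/3$. It is attained by the deterministic controller $(0,\textit{claim})$, which has coverage $3$.

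**Part 1.** Add a first step that selects uniformly one of $m$ gambles, each with its own parameter. The values and the coverage are unchanged. Draw the parameters independently and uniformly from $\{0,1\}$. After $N$ episodes, at least $m-N$ of them are unobserved, and those gambles average at most $2/3$. The expected return is therefore at most $2/3+N/(3m)$. Gaining $1/24$ requires $N\ge m/8$.

**Part 2.** Add instead a first step with two actions. *Enter* leads to the gamble. *Stay* leads to the gamble with probability $p$, and otherwise to a sure reward $y$. Take $p=3/C$, $y=2/3$ and $b=(\textit{stay},0,\textit{pass})$.

This controller has coverage $C$ and return $2/3-p/3$, and its context does not depend on $\theta$. Every policy computed from that context averages at most $2/3$ over $\theta\in\{0,1\}$. Its worst-case gain is thus at most $p/3=1/C$. Since $\Delta\ge1/12$ and $H=3$, this is at most $36\Delta/(CH)$.

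**Part 3.** *Without coverage.* Use the preceding construction with $p=0$, $y=0.7$, $b=\textit{stay}$ and true parameter $\theta=0$. Then $\Delta=0.05$ and all models are look-alikes. Every departing policy averages less than $0.7$ over $\theta\in\{0,1\}$. So $b$ is max-min optimal, and Lemma B.4 applies with $k=2$.

*Without convexity.* We modify the one-step example of BRIDGE. The controller's action pays $0.6$, and two other actions have Bernoulli rewards with means $(1\pm\psi)/2$. Take $\psi\in\{-1,1\}$ and $\psi^\star=1$. Here $C=1$ and $\Delta=0.4$. Every departing policy averages less than $0.6$ over the two models, so Lemma B.4 applies again.

*Without a gap.* Enlarge this last set to $[-1,1]$. It is convex with $C=1$, but $\Delta=0$. The converse in Theorem 4.3 applies at $\psi^\star=1$ with $\psi_0=0$. □
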